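# The Minimax Regret of Mixture Strategies for Gaussian Density Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study on-line density estimation relative to the best Gaussian of unit variance. The instances lie in a convex body $\mathcal X\subset\mathbf R^n$, and the learner may predict with any mixture of unit-variance Gaussians. For a ball of radius $X$, Takimoto and Warmuth found the minimax strategy among learners that predict with a single Gaussian. We show that, at every horizon $T$, their strategy remains minimax among all mixture learners if and only if $X^2\le n$. For a general body the minimax regret is $\frac\gamma2\ln T+O(\ln\ln T)$, where $\gamma$ is the largest total variance of a sub-Gaussian distribution on $\mathcal X$. This coefficient is within a factor of 5 of the minimax risk for estimating a Gaussian mean in $\mathcal X$ from one observation. For ellipsoids with non-integer $\gamma$ we determine the regret up to $o(1)$. We also find the leading coefficient for mixtures of $k$ components, and show that approaching $\gamma$ can require $k$ exponential in $n$.

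## 1 Introduction

Consider a game of $T$ trials in which a learner announces a density on $\mathbf R^n$, an adversary answers with an instance $x_t$ from a bounded set $\mathcal X$, and the learner pays the negative log-likelihood of $x_t$. The *regret* is the amount by which the learner's total payment exceeds that of the best unit-variance Gaussian in hindsight.

Takimoto and Warmuth [18] solved this game when $\mathcal X$ is a ball of radius $X$ and the learner is *proper*, meaning that it too predicts with a unit-variance Gaussian. The value is
$$\tfrac12X^2(\ln T-\ln\ln T)+o(1).$$
They contrast this with Rissanen's $\frac n2\ln T+O(1)$ and point to two differences between the models: their learner is proper, and their instances are bounded. We ask what is left of their result when only the second restriction is kept. How much can a learner gain by mixing Gaussians, as a Bayesian does, when it knows where the instances lie?

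For the ball there is an exact threshold. If $X^2\le n$, then mixing gains nothing at any horizon. If $X^2>n$, then mixing helps at every horizon, and the regret becomes $\frac n2\ln T+O(1)$.

The threshold comes from a general principle: *a learner that can mix forces the adversary to be sub-Gaussian*. Let
$$\gamma(\mathcal X)=\sup\Big\{E\|x-Ex\|^2\;:\;x\in\mathcal X,\ \ Ee^{\lambda'(x-Ex)}\le e^{\|\lambda\|^2/2}\text{ for all }\lambda\Big\},$$
where the supremum is over random vectors $x$. We prove that for every convex body the minimax regret $R_T$ satisfies
$$\frac\gamma2(\ln T-2\ln\ln T)-O(1)\;\le\;R_T\;\le\;\frac\gamma2\ln\frac{e\,r^2T}{\gamma},\tag{1}$$
where $r$ is the radius of the smallest ball containing $\mathcal X$. One learner attains the upper bound for all $T$ simultaneously.

Although the game involves no noise, $\gamma$ has a statistical meaning. Let $M$ be the minimax squared error for estimating $\theta\in\mathcal X$ from one draw of $N(\theta,I)$. We show that
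$$\gamma/4\le M\le5\gamma.$$
For example, let $\mathcal X$ be the $\ell_1$-ball of radius $X$, with $\sqrt{1+\ln n}\le X\le n$. The known order of $M$ [9, Ch. 11] shows that $\gamma$ has order $X\sqrt{1+\ln(n/X)}$. This can be far below both $X^2$ and $n$.

For ellipsoids we give explicit strategies for both players. The term $-\ln\ln T$ survives mixing unless the cube $[-1,1]^n$, aligned with the axes, fits in the interior of the ellipsoid. Finally, there are polytopes on which $e^{o(n)}$ components give the same leading coefficient as one component, while unrestricted mixtures reduce it from $n/16$ to $o(n)$.

We leave open the coefficient of $\ln\ln T$ for a general body, and the best constants relating $\gamma$ and $M$. We also do not know an efficient implementation of the learner behind (1).

## 2 On-line density estimation with Gaussian mixtures

The instance space $\mathcal X\subset\mathbf R^n$ is compact and convex, with nonempty interior and diameter $D$. We write $x'y$ for the inner product and $x_{1..t}$ for $x_1+\dots+x_t$. Implied constants may depend on $\mathcal X$, but not on the horizon, the trial or the moves of the players.

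The Gaussian normalizing constant cancels in the regret, so we work with $g(x)=e^{-\|x\|^2/2}$. A *mixture* is a function
$$q(x)=\int g(x-\theta)\,\pi(d\theta),$$
where $\pi$ is a probability measure on $\mathbf R^n$. Its *components* are the support points of $\pi$. Note that $q\le1$. In trial $t$ the learner chooses a mixture $q_t$ based on $x_1,\dots,x_{t-1}$, and then the adversary chooses $x_t\in\mathcal X$. The regret is
$$\mathrm{Reg}=-\sum_{t=1}^T\ln q_t(x_t)-\min_\theta\frac12\sum_{t=1}^T\|x_t-\theta\|^2.$$
The *minimax regret* $R_T$ is the infimum over learners of the supremum of $\mathrm{Reg}$ over $\mathcal X^T$. We write $R_T^k$ when each prediction may have at most $k$ components. Thus $R_T^\infty=R_T$, and $k=1$ is the proper game.

Let $m_t=x_{1..t-1}/(t-1)$, with $m_1\in\mathcal X$ arbitrary. The usual update formula for a sum of squared deviations gives
$$\mathrm{Reg}=\sum_{t=1}^T\Big(-\ln q_t(x_t)-\tfrac12\big(1-\tfrac1t\big)\|x_t-m_t\|^2\Big).\tag{2}$$
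Put $e_\lambda(y)=\exp(\lambda'y-\|\lambda\|^2/2)$. For any $m$ we have
$$\frac{q(m+y)}{g(y)}=\int e_{\theta-m}(y)\,\pi(d\theta).\tag{3}$$

**Definition 1** *A distribution with mean $m$* passes the test *$\lambda\in\mathbf R^n$ if $E\,e_\lambda(x-m)\le1$. It is* sub-Gaussian *if it passes all tests. For $m\in\mathcal X$ and $\Lambda\subseteq\mathbf R^n$, let $V(m,\Lambda)$ be the maximum of $E\|x-m\|^2$ over distributions on $\mathcal X$ that have mean $m$ and pass all tests in $\Lambda$. Define*
$$\gamma_k(m)=\inf_{|\Lambda|\le k-1}V(m,\Lambda),\qquad\gamma_\infty(m)=V(m,\mathbf R^n),\qquad\gamma_k=\sup_{m\in\mathcal X}\gamma_k(m).$$

The maximum exists by weak compactness, and $\gamma_\infty=\gamma$. Letting $\lambda\to0$ shows that a sub-Gaussian distribution has covariance at most $I$. By Hoeffding's lemma, every distribution on an interval of length 2 is sub-Gaussian. Hence $0<\gamma\le\min(r^2,n)$. For $0<a\le1$ the body $a\mathcal X$ lies in a translate of $\mathcal X$, so $\gamma(a\mathcal X)\le\gamma(\mathcal X)$.

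**Lemma 1** *If $x$ is sub-Gaussian with mean $m$, then $E\ln\frac{q(x)}{g(x-m)}\le0$ for every mixture $q$.*

**Proof.** By (3) the ratio has expectation at most 1. Apply Jensen's inequality. □

Our adversaries will draw $x_t$ at random after seeing $q_t$. Their expected regret is a lower bound on the worst-case regret. In each trial only the mean of $x_t$ and one further expectation enter the accounting. By Carathéodory's theorem both can be matched by a finitely supported distribution, so the learner need not be measurable.

## 3 Difference from earlier models

In Rissanen's model [16] the learner may use any density, and the constraint falls on the maximum likelihood parameter. Mourtada [15] expresses the Gaussian regret for a convex parameter set and unrestricted instances through intrinsic volumes. With bounded instances, arbitrary densities make the comparison degenerate: by conditioning its Gaussian on $\mathcal X$, the learner gains a constant in every trial. Mixtures rule this out while still including every Bayesian predictive distribution.

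The proper game of [18] was extended to other quadratic games by Abernethy et al. [1] and by Koolen, Malek and Bartlett [10]. For a general instance space its value is that of the smallest enclosing ball [2], so its leading term is $\frac12r^2\ln T$. As in [10], our adversaries randomize around a prescribed mean.

Grünwald, de Rooij and Kotłowski [5, 6, 11] showed that proper predictors can exceed $\frac n2\ln T$ under misspecification, and that slightly flattened predictors restore this rate. Marsden, Duchi and Valiant [14] compare proper prediction with prediction from the convex hull of the model, at the level of orders of growth. Feder and Polyanskiy [4] and Vituri and Feder [19] study expected regret under misspecified random sources, the latter also for Bayes mixtures with a fixed prior. To our knowledge, the minimax regret of mixture learners on a given bounded set has not been determined before. The leading term of (1) is at most that of both the proper and the Bayesian strategies, and can be smaller than both by an arbitrarily large factor.

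Several of our tools are borrowed. Lemma 1 is a case of Lindsay's optimality condition for mixture likelihoods [13]. The duality in Lemma 3 is of the kind used to describe e-variables for sub-Gaussian hypotheses [12]. Section 6 uses the identity of Guo, Shamai and Verdú [7], an inequality of Haussler and Opper [8], and an information bound on sub-Gaussian means as in [17]. Bayes risks in Gaussian noise have recently been used to compare sub-Gaussian and Gaussian vectors in the convex order [21, 22].

## 4 When mixing does not help

We recall what we need from [18]. Let $c_T=1/T$ and $c_{t-1}=c_t+c_t^2$. The proper learner with means $\theta_t=c_tx_{1..t-1}$ has regret exactly $\frac12\sum_tc_t\|x_t\|^2$ on every sequence in $\mathbf R^n$. Moreover,
$$c_t\le\frac1t,\qquad c_{1..T}=\ln T-\ln\ln T+o(1),\qquad\sum_{t=1}^Tc_t^2\le c_0=O\Big(\frac1{\ln T}\Big).\tag{4}$$
Consequently every mixture learner has
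$$\mathrm{Reg}=\sum_{t=1}^T\Big(\frac{c_t}2\|x_t\|^2-\ln\frac{q_t(x_t)}{g(x_t-\theta_t)}\Big).\tag{5}$$

Against a proper learner the adversary needs only two antipodal instances. Against mixtures we let it use the whole sphere.

**Lemma 2** *If $\|m\|<X\le\sqrt n$, then there is a sub-Gaussian distribution with mean $m$ on the sphere $\|x\|=X$.*

**Proof.** Let $U$ be uniform on the unit sphere, and write $\psi(\eta)=\ln Ee^{\eta'U}=\Psi(\|\eta\|)$. The product formula for Bessel functions [20, §15.41] gives
$$e^{\Psi(\kappa)}=\Gamma(n/2)(2/\kappa)^{n/2-1}I_{n/2-1}(\kappa)=\prod_i(1+\kappa^2/j_i^2),$$
where the $j_i$ are the positive zeros of $J_{n/2-1}$. The radial and tangential eigenvalues of the Hessian of $\psi$ are
$$\Psi''(\kappa)=\sum_i\frac{2(j_i^2-\kappa^2)}{(j_i^2+\kappa^2)^2}\qquad\text{and}\qquad\frac{\Psi'(\kappa)}\kappa=\sum_i\frac2{j_i^2+\kappa^2}.$$
Both are at most $\sum_i2/j_i^2=\Psi''(0)=1/n$.

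Since $\Psi'$ increases from 0 to 1, there is an $\eta$ with $X\nabla\psi(\eta)=m$. Reweight the distribution of $U$ by $e^{\eta'U-\psi(\eta)}$ and put $x=XU$. Then $Ex=m$ and
$$\ln Ee^{\lambda'x}=\psi(\eta+X\lambda)-\psi(\eta)\le\lambda'm+\frac{X^2}{2n}\|\lambda\|^2.\qquad\square$$

**Theorem 1** *Let $\mathcal X$ be the ball of radius $X$ about the origin, and let $T\ge1$. If $X^2\le n$, then $R_T=\frac12X^2c_{1..T}$. If $X^2>n$, then $R_T<\frac12X^2c_{1..T}$.*

**Proof.** The proper learner gives $R_T\le\frac12X^2c_{1..T}$. Suppose $X^2\le n$. By (4), $\|\theta_t\|<X$. Lemmas 1 and 2 show that, whatever $q_t$ is, some $x_t$ of norm $X$ has $q_t(x_t)\le g(x_t-\theta_t)$. With these instances (5) is at least $\frac12X^2c_{1..T}$.

Suppose $X^2>n$ and let $0<s<c_1$. In the first trial predict with $(1-s)^{n/2}e^{-(1-s)\|x\|^2/2}$, which is the mixture with $\pi=N(0,\frac s{1-s}I)$. Afterwards follow the proper learner. The first term of (5) is at most
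$$\tfrac12c_1X^2-\tfrac12sX^2-\tfrac n2\ln(1-s),$$
and this is less than $\frac12c_1X^2$ for small $s$. □

## 5 Minimax regret for a convex instance space

By (2), the learner's task in trial $t$ is to cover a Gaussian of precision $1-1/t$ on $\mathcal X$ by Gaussians of precision 1, using as little total weight as possible. We first do this when the two precisions are close.

**Lemma 3** *Let $1\le k\le\infty$ and $v>\gamma_k$. There is an $s_0>0$ such that, for all $m\in\mathcal X$ and $0<s\le s_0$, some finite mixture $q$ with at most $k$ components satisfies*
$$q(x)\ge e^{-sv/2}\,e^{-(1-s)\|x-m\|^2/2}\qquad\text{for all }x\in\mathcal X.$$

**Proof.** Fix $m$ and choose a set $\Lambda$ of at most $k-1$ tests with $V(m,\Lambda)<v$. For $k=\infty$ take $\Lambda=\mathbf R^n$. Let $H$ be the convex cone of finite sums
$$h(y)=b'y+\sum_jw_j\big(e_{\lambda_j}(y)-1\big),\qquad b\in\mathbf R^n,\ w_j\ge0,\ \lambda_j\in\Lambda.$$
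For a distribution $P$ on $\mathcal X$, consider the infimum over $H$ of $E_P[\frac12\|x-m\|^2-h(x-m)]$. It equals $\frac12E_P\|x-m\|^2$ if $P$ has mean $m$ and passes the tests in $\Lambda$, and it equals $-\infty$ otherwise. The distributions on $\mathcal X$ form a weakly compact convex set. Sion's minimax theorem therefore gives an $h\in H$ with
$$\max_{x\in\mathcal X}\Big(\tfrac12\|x-m\|^2-h(x-m)\Big)<\frac v2.$$
The left side is continuous in $m$. By compactness of $\mathcal X$, there are finitely many such functions $h$ and an $\epsilon>0$ such that, for every $m\in\mathcal X$, one of them makes the left side at most $v/2-\epsilon$.

Given $m$, take this $h$. For small $s$ put
$$q(x)=\Big(1-s\sum_jw_j\Big)g(x-m-sb)+s\sum_jw_j\,g(x-m-\lambda_j).$$
With $y=x-m$, equation (3) gives, uniformly in $x$ and $m$,
$$\ln\frac{q(x)}{g(y)}=s\,h(y)+O(s^2)\ge\frac s2\big(\|y\|^2-v\big)+s\epsilon-O(s^2).$$
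The claim follows for small $s$. □

Covers of this kind can be composed, and composing them removes all error terms.

**Lemma 4** *For $0<a\le b\le1$ and $m\in\mathcal X$ there is a probability measure $\pi$ on $\mathcal X$ with*
$$\int e^{-b\|x-\theta\|^2/2}\,\pi(d\theta)\ge\Big(\frac ab\Big)^{\gamma/2}e^{-a\|x-m\|^2/2}\qquad\text{for all }x\in\mathcal X.$$

**Proof.** Fix $v>\gamma$. Let $A$ be the set of $u\in[a,b]$ for which the claim holds for every $m$, with $u$ in place of $a$ and $v$ in place of $\gamma$. Then $b\in A$, and $A$ is closed by weak compactness. Let $u=\min A$ and suppose $u>a$.

Since $\gamma(\sqrt u\,\mathcal X)<v$, Lemma 3 applies to the body $\sqrt u\,\mathcal X$. Thus for all small $s$ and every $m\in\mathcal X$ there is a finite convex combination with
$$\sum_j\pi_je^{-u\|x-\theta_j\|^2/2}\ge(1-s)^{v/2}e^{-(1-s)u\|x-m\|^2/2}\qquad(x\in\mathcal X).$$
Here we used $e^{-s}\ge1-s$. Projecting the $\theta_j$ onto $\mathcal X$ can only increase the left side, so we may assume $\theta_j\in\mathcal X$. Apply the claim for $u$ at each center $\theta_j$, and average the resulting measures with weights $\pi_j$. This shows that $(1-s)u\in A$ for small $s$, a contradiction.

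Hence $a\in A$. Let $v\downarrow\gamma$ and use weak compactness once more. □

**Theorem 2** *There is a learner whose regret is at most $\frac\gamma2\ln(er^2T/\gamma)$ for every $T$ and every sequence in $\mathcal X^T$.*

**Proof.** Predict with the mixtures of Lemma 4, taking $b=1$. In trial 1 let $a=\gamma/r^2$, and let $m$ be the center of the smallest enclosing ball, which lies in $\mathcal X$. The first term of (2) is then at most $\frac\gamma2\ln(r^2/\gamma)+\frac\gamma2$. In trial $t\ge2$ let $a=1-1/t$ and $m=m_t$. The corresponding term is at most $\frac\gamma2\ln\frac t{t-1}$, and these terms telescope. □

For a ball with $X^2\ge n$, Lemma 2 gives $\gamma=n$, and the bound is $\frac n2\ln(eX^2T/n)$. Up to the Stirling correction $\frac12\ln(\pi n)+O(1/n)$, this is Rissanen's asymptotic formula for parameters in that ball.

We turn to the adversary, again starting with one trial.

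**Lemma 5** *Let $1\le k\le\infty$, $m\in\mathcal X$ and $0<s\le1$. For every mixture $q$ with at most $k$ components there is a distribution on $\mathcal X$ with mean $m$ such that*
$$E\Big[\frac s2\|x-m\|^2-\ln\frac{q(x)}{g(x-m)}\Big]\ge\frac s2\gamma_k(m)-O(s^{7/6}).$$
*The implied constant depends only on $D$.*

For $k=\infty$ this follows from Lemma 1, with no error term. The finite case is proved in the appendix.

**Theorem 3** *For $1\le k\le\infty$,*
$$R_T^k\ge\frac{\gamma_k}2(\ln T-2\ln\ln T)-O(1).$$

**Proof.** For $m,z\in\mathcal X$ and $0<\epsilon<1$ we have
$$\gamma_k\big((1-\epsilon)m+\epsilon z\big)\ge(1-\epsilon)^2\gamma_k(m),$$
because $(1-\epsilon)x+\epsilon z$ passes the tests $\Lambda$ whenever $x$ passes the tests $(1-\epsilon)\Lambda$.

Let $T$ be large, put $\epsilon=1/\ln T$, and choose $m$ with $\gamma_k(m)\ge\gamma_k-\epsilon$. Let $\rho>0$ be the radius of a ball inside $\mathcal X$. Then $(1-\epsilon)m+\epsilon\mathcal X$ contains a ball of radius $\epsilon\rho$, whose center we take as the origin. On this ball,
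$$\gamma_k(\cdot)\ge v:=(1-\epsilon)^2(\gamma_k-\epsilon).$$

Set $t_0=\lceil\epsilon^{-2}\rceil$ and define the increasing radii
$$\rho_t=\epsilon\rho\Big(1-\Big(\frac{t_0}{t_0+t}\Big)^{1/4}\Big).$$
For $t\le t_0$ the adversary plays $x_t=\mu_t=0$. These trials contribute nonnegative terms to (2). For $t>t_0$, let $\mu_t$ be the projection of $m_t$ onto the ball of radius $\rho_t$. The adversary draws $x_t$ from the distribution of Lemma 5 with mean $\mu_t$ and $s=1/t$. Given the past,
$$E\|x_t-m_t\|^2=E\|x_t-\mu_t\|^2+\|\mu_t-m_t\|^2.$$
So the conditional expectation of the $t$-th term of (2) is at least
$$\frac v{2t}-O(t^{-7/6})-\frac12\|\mu_t-m_t\|^2.\tag{6}$$

It remains to bound the last term. Let $\xi_t=(x_{1..t-1}-\mu_{1..t-1})/(t-1)$. This is an average of bounded martingale differences, so Azuma's inequality gives $E\|\xi_t\|^6=O(t^{-3})$. At least half of the indices below $t$ are at most $t/2$. Hence
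$$\|m_t\|\le\rho_t-d_t+\|\xi_t\|,\qquad\text{where }d_t=\tfrac12(\rho_t-\rho_{t/2}).$$
For $t>t_0$, the gap $d_t$ is at least a positive constant times $\epsilon(t_0/t)^{1/4}$. Therefore
$$E\|\mu_t-m_t\|^2\le E(\|\xi_t\|-d_t)_+^2\le\frac{E\|\xi_t\|^6}{d_t^4}=O\Big(\frac{t_0}{t^2}\Big),$$
and the sum over $t>t_0$ is $O(1)$. Summing (6) gives expected regret at least $\frac v2\ln(T/t_0)-O(1)$. Since $v=\gamma_k-O(1/\ln T)$, this is the stated bound. □

For finite $k$ and $v>\gamma_k$, the learner can use Lemma 3 with $m=m_t$ and $s=1/t$ once $t\ge1/s_0$, and predict with $g(x-m_t)$ before that. By (2), its regret is at most $\frac v2\ln T$ plus a constant. The results of this section combine as follows.

**Corollary 1** *For every convex body and every fixed $k$,*
$$R_T=\frac\gamma2\ln T+O(\ln\ln T)\qquad\text{and}\qquad R_T^k=\Big(\frac{\gamma_k}2+o(1)\Big)\ln T.$$

## 6 Minimax regret and minimax risk

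Let $Z\sim N(0,I)$ and define
$$M=\inf_{\hat\theta}\sup_{\theta\in\mathcal X}E\|\hat\theta(\theta+Z)-\theta\|^2.$$
For a random $\theta\in\mathcal X$ independent of $Z$, consider the observation $Y=\sqrt s\,\theta+Z$. Let $B(s)=E\|\theta-E[\theta|Y]\|^2$, and let $J(s)$ be the mutual information between $\theta$ and $Y$. The function $B$ is nonincreasing. We use two known facts:

- $J(s)=\frac12\int_0^sB(u)\,du$ [7].
- $M$ is the supremum of $B(1)$ over all priors on $\mathcal X$ (the minimax theorem [9, Ch. 4]).

For $0<s\le1$ the body $\sqrt s\,\mathcal X$ lies in a translate of $\mathcal X$, so
$$B(s)\le M/s.\tag{7}$$

**Theorem 4** *For every convex body, $\gamma/4\le M\le5\gamma$.*

**Proof.** For the first inequality, take a sub-Gaussian prior $P$ with mean $m$ and total variance $v$. For any distribution $Q$, the variational formula for relative entropy gives
$$\mathrm{KL}(Q\|P)\ge\sup_\lambda\Big(\lambda'(E_Q\theta-m)-\tfrac12\|\lambda\|^2\Big)=\tfrac12\|E_Q\theta-m\|^2.$$
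Apply this to the posterior and average over $Y$. We obtain $v-B(s)\le2J(s)\le sv$. At $s=1/2$, inequality (7) gives $v/2\le B(1/2)\le2M$.

For the second inequality, take any prior. Let $b=3/4$, and let $Y_1=\theta/2+Z_1$ and $Y_2=\sqrt b\,\theta+Z_2$ have independent standard Gaussian noise. The pair is equivalent to one observation with $s=1$. Hence the conditional mutual information satisfies
$$I(\theta;Y_2|Y_1)=J(1)-J(1/4)\ge\tfrac38B(1).\tag{8}$$

Fix the value of $Y_1$ and let $m=E[\theta|Y_1]$. Take $\pi$ from Lemma 4 with $a=1/20$, and put $Q=\int N(\sqrt b\,u,I)\,\pi(du)$. For every $\theta\in\mathcal X$,
$$\begin{aligned}
\mathrm{KL}\big(N(\sqrt b\,\theta,I)\,\|\,Q\big)&=-E\ln\int e^{\sqrt b(u-\theta)'Z-b\|u-\theta\|^2/2}\,\pi(du)\\
&\le-\ln\int e^{-b\|u-\theta\|^2/2}\,\pi(du)\\
&\le\frac\gamma2\ln15+\frac1{40}\|\theta-m\|^2.
\end{aligned}$$
The first inequality is Jensen's, since the logarithm of the integral is convex in $Z$.

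Mutual information is at most the average relative entropy to any fixed output distribution. Averaging over the posterior and then over $Y_1$, and using (7), we get
$$I(\theta;Y_2|Y_1)\le\frac\gamma2\ln15+\frac{B(1/4)}{40}\le\frac\gamma2\ln15+\frac M{10}.$$
Combine this with (8) and take the supremum over priors. The result is $M\le\frac{20}{11}\gamma\ln15<5\gamma$. □

## 7 Minimax regret for ellipsoids

Ellipsoids arise when the instances lie in a ball and the Gaussians have a known covariance other than $I$. Let
$$\mathcal X=\Big\{x:\sum_{i=1}^n\frac{x(i)^2}{a_i^2}\le1\Big\},\qquad a_1\ge\dots\ge a_n>0,\qquad\sigma_j=\sum_{i\le j}a_i^{-2},$$
where $x(i)$ denotes the $i$-th coordinate.

**Theorem 5** *If $\sigma_n<1$, then $\gamma=n$ and $R_T=\frac n2\ln T+O(1)$. Otherwise let $j$ be the least index with $\sigma_j\ge1$. Then*
$$\gamma=j-1+a_j^2(1-\sigma_{j-1}).$$
*If $\sigma_j>1$, then*
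$$R_T=\frac\gamma2(\ln T-\ln\ln T)+\sum_{i<j}\ln\frac{a_i}{a_j}+o(1).$$
*If $\sigma_j=1$, the same formula holds with $O(1)$ in place of $o(1)$.*

The learner treats each coordinate separately. It uses a family of scalar strategies whose member $\beta=1$ is the strategy of [18].

**Lemma 6** *Fix $0<\beta\le1$. For real instances define*
$$\frac1{b_t}=t+\sum_{l=t+1}^T\frac{\beta c_l}{1+\beta c_l},\qquad p_t=1+\beta c_t-b_t,\qquad z_t=b_tx_{1..t},\qquad\mu_t=\frac{z_{t-1}}{1+\beta c_t}.$$
*Then $c_t\le b_t\le c_t/\beta$, $\ 0<p_t\le1$, and $z_t-z_{t-1}=b_t(x_t-\mu_t)$. The predictions $\sqrt{p_t}\,e^{-p_t(x-\mu_t)^2/2}$ are mixtures, and their regret is*
$$\frac\beta2\sum_{t=1}^Tc_tx_t^2+\frac{1-\beta}2c_{1..T}-\frac12\ln\beta+o(1),$$
*where the last term does not depend on the instances.*

**Proof.** We have $b_T=1/T$ and $1/b_{t-1}=1/b_t-1/(1+\beta c_t)$. For $\beta=1$ this recurrence is solved by $b_t=c_t$. Comparing the defining sums term by term gives $\beta/c_t\le1/b_t\le1/c_t$, and hence $p_t\le1$. The recurrence also gives
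$$p_t=(1+\beta c_t)\frac{b_t}{b_{t-1}}>0,\qquad p_t\mu_t=b_tx_{1..t-1}.\tag{9}$$
The prediction is therefore the mixture with $\pi=N(\mu_t,1/p_t-1)$. Also $z_t=p_t\mu_t+b_tx_t=z_{t-1}+b_t(x_t-\mu_t)$.

Using (9) and comparing coefficients of the powers of $x_t$, we find
$$p_t(x_t-\mu_t)^2-x_t^2+b_t(x_{1..t})^2-b_{t-1}(x_{1..t-1})^2=\beta c_tx_t^2.$$
Summing over $t$ shows that the regret is $\frac\beta2\sum_tc_tx_t^2-\frac12\sum_t\ln p_t$. By (9),
$$-\sum_t\ln p_t=\ln T+\ln b_0-\sum_t\ln(1+\beta c_t).$$
By (4), both $1/b_0$ and the last sum equal $\beta c_{1..T}+o(1)$. So the right side is $(1-\beta)c_{1..T}-\ln\beta+o(1)$. □

**Proof of Theorem 5.** Suppose $\sigma_n<1$. For all $m$ in a fixed ball about the origin, the uniform distribution on $m+\{\pm1\}^n$ lies in $\mathcal X$ and is sub-Gaussian with total variance $n$. Thus $\gamma=n$. The adversary of Theorem 3 can use this ball, with $t_0=1$ and $v=n$, and forces regret $\frac n2\ln T-O(1)$. Theorem 2 gives the matching upper bound.

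Now suppose $\sigma_n\ge1$. Let $q_t^*$ be the product of the predictions of Lemma 6, with $\beta_i=\min(1,a_j^2/a_i^2)$ in coordinate $i$. From here on $\mu_t$, $z_t$ and $p_t$ are vectors, and $p_t(i)=1$ for $i\ge j$. Put
$$F(x)=\sum_i\beta_ix(i)^2,\qquad G=a_j^2+\sum_{i<j}(1-\beta_i)=j-1+a_j^2(1-\sigma_{j-1}).$$
Then $F\le a_j^2$ on $\mathcal X$, with equality at boundary points in the span of the first $j$ axes. By Lemma 6, every learner has
$$\mathrm{Reg}=\frac G2c_{1..T}+\sum_{i<j}\ln\frac{a_i}{a_j}+o(1)+\sum_{t=1}^TW_t,$$
where
$$W_t=\frac{c_t}2\big(F(x_t)-a_j^2\big)+\ln\frac{q_t^*(x_t)}{q_t(x_t)}.$$
The choice $q_t=q_t^*$ makes every $W_t\le0$. With (4), this proves the upper bound with $G$ in place of $\gamma$.

For the lower bound suppose first that $\sigma_j>1$. Fix a small $\epsilon\in(0,a_n/2)$. As long as $\|z_{t-1}\|\le\epsilon$, and hence $\|\mu_t\|\le\epsilon$, the adversary plays as follows.

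- For $i<j$ it sets $x_t(i)=\mu_t(i)\pm1$ with independent fair signs.
- It then sets $x_t(j)=\pm w$ with conditional mean $\mu_t(j)$, where $w=a_j\big(1-\sum_{i<j}x_t(i)^2/a_i^2\big)^{1/2}$.
- For $i>j$ it sets $x_t(i)=0=\mu_t(i)$.

At $\mu_t=0$ we have $w^2=a_j^2(1-\sigma_{j-1})\in(0,1)$. So for small $\epsilon$ we have $|\mu_t(j)|<w<1$, and the rule is well defined. Hoeffding's lemma, applied first conditionally to coordinate $j$, shows that $x_t$ is sub-Gaussian with mean $\mu_t$. Also $F(x_t)=a_j^2$, and for large $T$,
$$\ln\frac{q_t^*(x_t)}{g(x_t-\mu_t)}=\frac12\sum_{i<j}\big(1-p_t(i)+\ln p_t(i)\big)\ge-O(c_t^2).$$
By Lemma 1, the conditional expectation of $W_t$ is at least $-O(c_t^2)$.

Once $\|z_{t-1}\|>\epsilon$, the adversary plays $x_t=\mu_t$. This freezes $z_t$ at norm at most $\epsilon+o(1)$, so these instances lie in $\mathcal X$. Since $q_t\le1$, such a trial has $W_t\ge-O(c_t)$.

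The process $z_t$ is a martingale with increments $O(c_t)$. By Azuma's inequality and (4), it is frozen with probability at most $T^{-\Omega(1)}$. Therefore
$$E\sum_tW_t\ge-O\Big(\sum_tc_t^2\Big)-T^{-\Omega(1)}O(\ln T)=-o(1).$$

If $\sigma_j=1$, then $G=j$ and $\mathcal X$ contains $\{\pm1\}^j\times\{0\}^{n-j}$. The adversary draws from this set, with independent coordinates and mean $\theta_t=c_tx_{1..t-1}$. Lemma 1 and (5) give $R_T\ge\frac j2c_{1..T}$.

In both cases Corollary 1 identifies $G$ with $\gamma$. □

For example, take the ellipse with semi-axes $10$ and $1/2$. The coefficient of $\frac12\ln T$ is $100$ for proper learners, $2$ in Rissanen's formula, and $1.2475$ for the optimal mixture learner.

## 8 A lower bound on the number of components

By Corollary 1, each additional component lets the learner impose one more test on the adversary. We now construct bodies on which a subexponential number of tests has no effect.

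**Theorem 6** *For all $n\ge2$ and finite $k\ge1$ there is a polytope in $\mathbf R^n$ with*
$$\gamma_k=\gamma_1=\frac n{16}\qquad\text{and}\qquad\gamma\le\frac14\sqrt{2n\ln(9n^2k)}.$$
*Thus, if $k$ components achieve the optimal leading coefficient within a factor $K$ on every convex body in $\mathbf R^n$, then $k\ge e^{n/(32K^2)}/(9n^2)$.*

**Proof.** Let $N=4n^2k$, and draw $z_1,\dots,z_N$ independently and uniformly from $\{\pm1\}^n$. If a half-space has probability $p$, the number $L$ of sample points in it satisfies $Ee^L\le e^{2Np}$. So $L\ge2Np+n^2$ with probability at most $e^{-n^2}$. Half-spaces cut out at most $2^{n^2}$ subsets of the cube [3], so some sample has $L<2Np+n^2$ for all half-spaces. Fix such a sample. By Hoeffding's inequality, for all unit vectors $u$ and all $\tau\ge0$,
$$\#\{i:|u'z_i|>\tau\}\le4Ne^{-\tau^2/2}+2n^2.\tag{10}$$

Let $\mathcal X$ be the convex hull of the points $\pm z_i/4$ and the $2n$ signed coordinate vectors of length $1/4$. It has at most $9n^2k$ vertices, each of norm at most $\sqrt n/4$. In particular $\gamma_k\le\gamma_1\le n/16$. For a sub-Gaussian $x\in\mathcal X$ with mean $m$, the standard bound on a maximum of sub-Gaussian variables gives
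$$E\|x-m\|^2=E\,x'(x-m)\le E\max_{v\text{ vertex}}v'(x-m)\le\frac{\sqrt n}4\sqrt{2\ln(9n^2k)}.$$

Now let $k-1$ tests be given. For the direction $u$ of each nonzero test, delete the $2n^2$ indices with the largest $|u'z_i|$. At least $N/2$ indices remain. Let $x=\pm z_i/4$, with a fair sign and a uniformly chosen remaining index. Then $Ex=0$ and $\|x\|^2=n/16$.

For a test direction $u$, the variable $S=4u'x$ is symmetric, and (10) gives $\Pr(|S|>\tau)\le8e^{-\tau^2/2}$. Hence $ES^{2l}\le8\cdot2^l\,l!$. Since $(2l)!\ge2^l(l!)^2$,
$$Ee^{sS}\le1+\sum_{l\ge1}\frac{8s^{2l}}{l!}\le e^{8s^2}.$$
This says that $x$ passes the test $\lambda=4su$ for every $s$. Therefore $\gamma_k\ge n/16$. □

## A Proof of Lemma 5

Let $k$ be finite. We must control $k$ components with only $k-1$ tests. Write $y=x-m$ and
$$f(y)=\frac{q(m+y)}{g(y)}=\sum_j\pi_je_{\delta_j}(y),$$
where $m+\delta_j$ are the components. All constants below depend only on $D$.

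The point mass at $m$ gives the value $-\ln f(0)\ge0$. Since $\gamma_k(m)\le D^2$, this suffices if $-\ln f(0)\ge sD^2/2$. After enlarging the implied constant, it also suffices whenever $s$ exceeds a fixed positive number. So assume that $s$ is small and that $1-f(0)\le-\ln f(0)<sD^2/2$. Then
$$\sum_j\pi_j\min(\|\delta_j\|^2,1)=O(s).\tag{11}$$

Put $\eta=s^{1/6}$. Call $j$ *near* if $\|\delta_j\|\le\eta$, and *far* otherwise. By (11), the far components have total weight $O(s^{2/3})$, which is at most $1/2$. Let $b$ be the weighted average of the near $\delta_j$, and let
$$A=\sum_{j\text{ near}}\pi_j(\delta_j-b)(\delta_j-b)'.$$
Then
$$\|b\|=O(\sqrt s),\qquad\operatorname{tr}A\le\sum_{j\text{ near}}\pi_j\|\delta_j\|^2=O(s).$$
The rank of $A$ is less than the number of near components.

Let $\Lambda$ consist of the far $\delta_j$ and the vectors $\eta u$, where $u$ runs through an orthonormal eigenbasis of the range of $A$. Then $|\Lambda|\le k-1$. Choose a distribution attaining $V(m,\Lambda)\ge\gamma_k(m)$. It remains to show that $E\ln f(y)\le O(s^{7/6})$.

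Since $Ey=0$ and $\ln z\le z-1$,
$$E\ln f(y)=E\ln\big(f(y)e^{-b'y}\big)\le\sum_j\pi_j\,E\big[e_{\delta_j}(y)e^{-b'y}-1\big].\tag{12}$$
For a far $j$ the test $\delta_j$ is passed, so the expectation is at most $e^{\|b\|D}-1=O(\sqrt s)$. The far terms therefore contribute at most $O(s^{7/6})$.

For a near $j$, Taylor expansion shows that the expectation equals
$$\tfrac12E\big((\delta_j-b)'y\big)^2-\tfrac12\|\delta_j\|^2+O(\|\delta_j\|^3+\|b\|^3).$$
So the near terms contribute at most $\frac12(E\,y'Ay-\operatorname{tr}A)+O(\eta s)$. Passing the test $\eta u$ implies
$$1+\tfrac12\eta^2E(u'y)^2-O(\eta^3)\le e^{\eta^2/2},$$
and thus $E(u'y)^2\le1+O(\eta)$. It follows that $E\,y'Ay\le\operatorname{tr}A+O(\eta s)$. Hence (12) is at most $O(s^{7/6})$. □
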